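# Coordinate Methods with Optimal Dependence on the Noise Spectrum for Stochastic Optimization and Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** After $T$ stochastic partial derivatives in dimension $n$, accelerated coordinate descent has statistical error of order $\sqrt{n\sigma^2/T}$ on convex problems and $n\sigma^2/T$ on strongly convex ones. We replace $n\sigma^2$ by a quantity that is never larger in order and that tends to $(\operatorname{tr}\Sigma^{1/2})^2$ as $T$ grows, where $\Sigma$ is the noise covariance. This saves a factor of up to $n$ in partial derivatives, even against the best adaptive importance sampling. The covariance is unknown and may vary with the point. We prove matching lower bounds on the statistical error, including the cost of learning the covariance. In online learning, one partial derivative per round in expectation gives a regret bound whose leading term is the nuclear norm of the matrix of gradients.

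## 1 Introduction

When a learning problem has many samples and many features, a natural unit of cost is one partial derivative of the loss on one sample. A budget of $T$ such derivatives is usually spent in one of two ways.

1. Stochastic gradient methods read all $n$ coordinates of $T/n$ sample gradients.
2. Stochastic coordinate methods read one coordinate of each of $T$ sample gradients.

Both pay a factor $n$ in the variance, and neither benefits from correlation between coordinates. The first reads entries that it could have predicted. The second never sees two entries of the same sample.

We read a random number of coordinates of each gradient, at most one on average, and predict the others from a covariance estimate learned along the way. The resulting estimate is unbiased, and its variance is governed by the spectrum of the covariance.

### 1.1 Related Work

Dang and Lan [2] and Wang and Banerjee [3] combined coordinate sampling with stochastic and online gradients. Bhandari and Singh [1] gave the accelerated methods SARCD and OARCD. For an $L$-smooth objective, noise bounded by $\sigma$ and distances bounded by $D$, their Theorem 1 (with its free constant optimized) and Theorem 2 give errors of order
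$$
\frac{n^2LD^2}{T^2}+D\sqrt{\frac{n\sigma^2}{T}}
\qquad\text{and}\qquad
\frac{n^2LD^2}{T^2}+\frac{n\sigma^2}{\mu T}
$$
in the convex and $\mu$-strongly convex cases. Their regret bounds are $O(\sqrt{nT})$ and $O(n\log T)$. Dvurechensky et al. [4] obtained the same Euclidean noise terms from directional derivatives, with an exponentially decaying first term when $\mu>0$.

Acharya et al. [5] showed that the factor $n$ is necessary in the worst case when one coordinate of each sample is read. Importance sampling replaces $n\sigma^2$ by $(\sum_i\sqrt{\Sigma_{ii}})^2$, and Namkoong et al. [6] showed how to learn coordinate sampling probabilities. These are the best noise bounds we know of, and they use only the diagonal of $\Sigma$. Allen-Zhu et al. [7] and Yue et al. [8] instead refined the dependence on smoothness for noiseless problems. Full-matrix AdaGrad [9] has a nuclear-norm regret bound, but it reads whole gradients. Correlated outputs of a common sample are also the basis of multilevel estimation [10].

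Our estimator combines three known ideas: the multilevel approximation scheme of Wasilkowski and Woźniakowski [11] and Krieg [12], debiasing by random truncation [13], and the potential function of [9]. The outer optimization loops are adaptations of known methods and are credited where they appear.

### 1.2 Our Contribution

Let $S$ bound the trace of the square root of the noise covariance, as made precise in Section 2. Define
$$
V_T(S,\sigma)=S^2+n\min\Big\{\sigma^2,\ S^2,\ S\sigma\sqrt{n/T}\Big\}.\tag{1}
$$
One can always take $S\le\sqrt n\,\sigma$, so $V_T\le 2n\sigma^2$. Moreover $V_T\to S^2$, which can be as small as $\operatorname{tr}\Sigma$. Our algorithms are not given $S$, and they have the following guarantees.

1. For convex objectives, the error is $O(n^2LD^2/T^2+D\sqrt{V_T/T})$ (Theorem 1).
2. For strongly convex objectives, the noise term is $O(V_T/(\mu T))$ and the other term decays exponentially (Theorem 2).
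3. For convex losses with gradients bounded by $R$, the regret is $O(D\nu+D\sqrt{n^{3/2}R\nu})$, where $\nu$ is the expected nuclear norm of the matrix of gradients. It is also always $O(DR\sqrt{nT})$ (Theorem 3).
4. For strongly convex losses, the regret is $O((S^2\log T+nR^2\log\min\{T,2n\})/\mu)$ for $T\ge2$, where $S$ now refers to the second moments of the gradients (Theorem 4).

The noise terms in items 1 and 2 and the bound of Theorem 3 are minimax optimal up to absolute constants (Theorem 5). The quantity $(\operatorname{tr}\Sigma^{1/2})^2$ is necessary for every individual $\Sigma$, while methods that read one coordinate per sample cannot improve on $(\sum_i\sqrt{\Sigma_{ii}})^2$ (Theorem 6).

## 2 The Learning Problems

A *query* returns one partial derivative of one loss function at one point. Several queries may concern the same loss function, and each is counted. Vector norms are Euclidean, $X=\{x:\|x\|\le D\}$, and $\Pi$ is the projection onto $X$. The letters $C,c$ denote positive absolute constants.

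For $A\succeq0$ write $\phi(A)=\operatorname{tr}A^{1/2}$. We use four standard facts.

- **(F1)** $\phi$ is increasing and concave. In particular, $\phi(B)-\phi(A)\ge\frac12\operatorname{tr}(B^{-1/2}(B-A))$ for $B\succ0$.
- **(F2)** $\phi(A+B)\le\phi(A)+\phi(B)$.
- **(F3)** $\phi(A)^2=\inf_{B\succ0}\operatorname{tr}(B)\operatorname{tr}(B^{-1}A)$, so $\phi^2$ is concave. Also $\sqrt{\operatorname{tr}A}\le\phi(A)\le\sum_i\sqrt{A_{ii}}\le\sqrt{n\operatorname{tr}A}$.
- **(F4)** The maps $A\mapsto A^{-1}$ and $A\mapsto A^{-1/2}$ reverse the order of positive definite matrices.

### 2.1 Stochastic Optimization

We minimize $f(y)=\mathbb E\,l(y,\xi)$ over $\mathbb R^n$. We may draw independent samples $\xi$ and query entries of $g(y,\xi)=\nabla_y l(y,\xi)$. We make the following assumptions.

1. $f$ is $\mu$-strongly convex with $\mu\ge0$, has an $L$-Lipschitz gradient, and has a minimizer $x^*\in X$.
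2. $\mathbb E g(y,\xi)=\nabla f(y)$ and $\|g(y,\xi)-\nabla f(y)\|\le\sigma$.

These are the assumptions of [1], except that we bound only the initial distance to $x^*$, whereas [1] bounds the distance of all iterates.

Let $\Sigma(y)$ be the covariance of $g(y,\xi)$. Let $S$ be any number such that
$$
\phi(\bar\Sigma)\le S\quad\text{for every }\bar\Sigma\text{ in the closed convex hull of }\{\Sigma(y):y\in\mathbb R^n\}.\tag{2}
$$
This is no restriction, since $S=\sqrt n\,\sigma$ qualifies by (F3). So does $\sum_i\sigma_i$ if $\Sigma(y)_{ii}\le\sigma_i^2$ for all $y$, and so does $\operatorname{tr}\Sigma^{1/2}$ if $\Sigma(y)\preceq\Sigma$ for all $y$. We abbreviate $V_T=V_T(S,\sigma)$.

For example, take a linear predictor with features $\|a\|\le1$ and a smooth, convex, 1-Lipschitz loss. Then $\Sigma(y)\preceq\mathbb E aa^\top$. If the eigenvalues of this matrix are $O(j^{-p})$ with $p>2$, then $S=O(1)$, whatever the eigenvectors. For $L,D=O(1)$, Theorem 1 reaches error $\varepsilon$ with $O(\varepsilon^{-2}+n\varepsilon^{-4/3})$ queries. The bound of [1] requires order $n\varepsilon^{-2}$.

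### 2.2 Online Learning

In round $t$ the learner plays $y_t\in X$. A differentiable loss $f_t$, which is $\mu$-strongly convex on $X$, is then chosen, possibly depending on the past. The learner queries entries of $g_t=\nabla f_t(y_t)$. We assume $\|g_t\|\le R$ and do not need smoothness. For a fixed $x\in X$, let
$$
\operatorname{Reg}_T(x)=\mathbb E\sum_{t=1}^T\big(f_t(y_t)-f_t(x)\big).
$$

## 3 Stochastic Accelerated Descent with Spectral Sampling

Suppose first that a matrix $H\succ0$ with $\operatorname{tr}H=1$ is given. If we could measure a vector $u$ along an eigenvector of $H$, chosen with probability equal to its eigenvalue, we would obtain an unbiased estimate with second moment $u^\top H^{-1}u$. The following routine does as well, up to constants, by reading coordinates.

Let $P_j$ be the orthogonal projector onto the span of the eigenvectors of $H$ with eigenvalue greater than $2^{-j}$. Thus $P_0=0$. Let $J$ be the first index with $P_J=I$.

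> **Algorithm 1: READ$(u,H)$.**
>
> 1. Draw $\Lambda\in\{0,\dots,J\}$ with $\Pr(\Lambda\ge j)=2^{-j}$. Set $v_0=0$.
> 2. For $j=1,\dots,\Lambda$, put each coordinate $i$ in a set $I_j$ independently with probability $p_{ji}=\min\{1,4(P_j)_{ii}\}$. Read these entries of $u$ and set
> $$v_j=v_{j-1}+\sum_{i\in I_j}\frac{(u-v_{j-1})_i}{p_{ji}}\,P_je_i .$$
> 3. Return $\tilde u=\sum_{j=1}^{\Lambda}2^j(v_j-v_{j-1})$.

**Lemma 1.** *READ reads at most $8$ entries in expectation. It satisfies $\mathbb E\tilde u=u$ and $\mathbb E\|\tilde u\|^2\le5\,u^\top H^{-1}u$.*

*Proof.* The expected number of reads is at most $4\sum_j2^{-j}\operatorname{tr}P_j$. An eigenvalue $h$ contributes at most $4\sum_{j:2^{-j}<h}2^{-j}\le8h$ to this sum, which proves the first claim.

For the analysis, generate $v_1,\dots,v_J$ independently of $\Lambda$, and let $r_j=u-v_j$. Level $J$ reads every entry, so $r_J=0$. Note that $p_{ji}=0$ implies $P_je_i=0$, and that $v_{j-1}$ lies in the range of $P_j$. Given the earlier levels, $r_j$ therefore has mean $(I-P_j)r_{j-1}=(I-P_j)u$ and total variance
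$$
\sum_{i:p_{ji}>0}\frac{1-p_{ji}}{p_{ji}}(P_j)_{ii}\,r_{j-1,i}^2\le\tfrac14\|r_{j-1}\|^2 .
$$
Hence $\mathbb E\|r_j\|^2\le\|(I-P_j)u\|^2+\frac14\mathbb E\|r_{j-1}\|^2$, which is the recursion of [12, Lemma 1].

Put $Z=\sum_{j=0}^{J-1}2^j\mathbb E\|r_j\|^2$. Since $\sum_{j\ge0:\,h\le2^{-j}}2^j\le2/h$,
$$
Z\le\sum_{j=0}^{J-1}2^j\|(I-P_j)u\|^2+\frac Z2\le2u^\top H^{-1}u+\frac Z2 .
$$
Thus $Z\le4u^\top H^{-1}u$.

The weights $w_j=2^j\mathbf 1\{\Lambda\ge j\}$ form a martingale with $w_0=1$ and $\mathbb E(w_{j+1}-w_j)^2=2^j$. They are independent of the residuals. Summation by parts gives
$$
\tilde u=\sum_{j=1}^Jw_j(r_{j-1}-r_j)=u+\sum_{j=0}^{J-1}(w_{j+1}-w_j)r_j .
$$
So $\mathbb E\tilde u=u$ and $\mathbb E\|\tilde u\|^2=\|u\|^2+Z$. Finally, $\|u\|^2\le u^\top H^{-1}u$ because $H\preceq I$. ∎

We next learn $H$ from a stream of vectors $u_1,u_2,\dots$ with $\|u_t\|\le R$. Each $u_t$ may depend on all earlier outputs. Let $\mathcal H_t$ be the history that includes $u_t$ but not the coins of step $t$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal H_t]$.

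> **Algorithm 2: EST.** Initialize $M_0=2nR^2I$. On input $u_t$:
>
> 1. Set $H_t=\dfrac{M_{t-1}^{1/2}}{2\phi(M_{t-1})}+\dfrac I{2n}$.
> 2. With probability $1/16$, set $\hat u_t=16\,\mathrm{READ}(u_t,H_t)$. Otherwise set $\hat u_t=0$.
> 3. Independently, with probability $1/(2n)$, read all of $u_t$ and set $M_t=M_{t-1}+2n\,u_tu_t^\top$. Otherwise set $M_t=M_{t-1}$.
> 4. Return $\hat u_t$.

By Lemma 1, $\mathbb E_t\hat u_t=u_t$. Each step reads at most $\frac8{16}+\frac n{2n}=1$ entry in conditional expectation.

**Proposition 1.** *If $\phi\big(\frac1N\sum_{t\le N}\mathbb E u_tu_t^\top\big)\le s$, then*
$$
\sum_{t=1}^N\mathbb E\|\hat u_t\|^2\le640\,N\,V_N(s,R).
$$

*Proof.* Let $\tau_t=\phi(M_t)$ and $q_t=u_t^\top M_{t-1}^{-1/2}u_t$. Lemma 1 and (F4) give
$$
\mathbb E_t\|\hat u_t\|^2\le80\,u_t^\top H_t^{-1}u_t\le160\min\{n\|u_t\|^2,\ \tau_{t-1}q_t\}.\tag{3}
$$
By (F3), the first alternative bounds the required sum by $160\,nN\min\{R^2,s^2\}$.

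For the second alternative, observe that $2n\,u_tu_t^\top\preceq M_0$, so $M_t\preceq2M_{t-1}$. When the matrix is updated, (F1) and (F4) give
$$
\tau_t-\tau_{t-1}\ge n\,u_t^\top M_t^{-1/2}u_t\ge nq_t/\sqrt2 .
$$
Consequently
$$
q_t\le2\sqrt2\;\mathbb E_t(\tau_t-\tau_{t-1}).\tag{4}
$$
Multiplying by $\tau_{t-1}$ gives $\tau_{t-1}q_t\le\sqrt2\,\mathbb E_t(\tau_t^2-\tau_{t-1}^2)$, and this telescopes.

Let $U=M_N-M_0$. Then $\mathbb EU=\sum_t\mathbb E u_tu_t^\top$, so $\mathbb E\phi(U)^2\le Ns^2$ by (F3). By (F2), $\tau_N\le\tau_0+\phi(U)$, where $\tau_0=\sqrt2\,n^{3/2}R$. Therefore
$$
\sum_t\mathbb E\|\hat u_t\|^2\le160\sqrt2\,\big(Ns^2+2\tau_0s\sqrt N\big)\le640N\big(s^2+n\,sR\sqrt{n/N}\big).
$$
The smaller of the two bounds gives the claim. ∎

In stochastic optimization the mean gradient can point in any direction. We remove it by subtracting one fully read sample gradient.

> **Algorithm 3: GRAD$(x)$.** All calls share one running instance of EST with $R=2\sigma$.
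>
> 1. Draw $\xi_0$ and read all of $h=g(x,\xi_0)$.
> 2. For $i=1,\dots,n$, draw $\xi_i$ and pass $u_i=g(x,\xi_i)-h$ to EST, querying only the entries that EST requests.
> 3. Return $G=h+\frac1n\sum_{i=1}^n\hat u_i$.

**Corollary 1.** *Consider $m$ calls to GRAD at adaptively chosen points. Each call is conditionally unbiased and makes at most $2n$ queries in expectation. The sum $W$ of the mean squared errors of the calls satisfies $W\le2560\,mV_{mn}/n$.*

*Proof.* Given everything that precedes $\xi_i$, the vector $\hat u_i$ has mean $\nabla f(x)-h$. So $G-\nabla f(x)$ is an average of $n$ martingale differences, and its second moment is at most $n^{-2}\sum_i\mathbb E\|\hat u_i\|^2$.

Also $\|u_i\|\le2\sigma$ and $\mathbb E u_iu_i^\top=2\,\mathbb E\Sigma(x)$. By (2), Proposition 1 applies with $N=mn$ and $s=\sqrt2S$. It remains to note that $V_N(\sqrt2S,2\sigma)\le4V_N(S,\sigma)$. ∎

The corollary controls only the total variance, and its value is unknown. The outer methods must cope with both features.

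For $\mu=0$ we use a step size rule modeled on that of Rodomanov et al. [14]. Start from $y_0=z_0=0$ and $\beta_0=4L$. With $\alpha_k=2/(k+1)$, iterate
$$
\begin{aligned}
x_k&=(1-\alpha_k)y_{k-1}+\alpha_kz_{k-1},\qquad G_k=\mathrm{GRAD}(x_k),\\
z_k&=\Pi(z_{k-1}-kG_k/\beta_{k-1}),\\
y_k&=(1-\alpha_k)y_{k-1}+\alpha_kz_k,\qquad G_k'=\mathrm{GRAD}(y_k),\\
\chi_k&=\big[k\langle G_k'-G_k,z_k-z_{k-1}\rangle-\tfrac12\beta_{k-1}\|z_k-z_{k-1}\|^2\big]_+,\\
\beta_k&=\beta_{k-1}+\chi_k/D^2 .
\end{aligned}\tag{5}
$$

**Theorem 1.** *Let $T\ge4n$ and run (5) for $K=\lfloor T/(4n)\rfloor$ iterations. The expected number of queries is at most $T$, and*
$$
\mathbb Ef(y_K)-f(x^*)\le C\left(\frac{n^2LD^2}{T^2}+D\sqrt{\frac{V_T}{T}}\right).
$$
*In particular, the noise term is at most $CD\big(S/\sqrt T+\sqrt{S\sigma}\,(n/T)^{3/4}\big)$.*

*Proof.* There are $2K$ calls to GRAD, which gives the query bound. Let $A_k=k(k+1)/2$ and $F_k=A_k(f(y_k)-f(x^*))$. Convexity gives
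$$
\begin{aligned}
A_kf(y_k)&\le A_kf(x_k)+k\langle\nabla f(y_k),z_k-z_{k-1}\rangle,\\
A_kf(x_k)&\le A_{k-1}f(y_{k-1})+kf(x^*)+k\langle\nabla f(x_k),z_{k-1}-x^*\rangle .
\end{aligned}
$$
In expectation we may replace the two gradients by $G_k'$ and $G_k$, since in each case the other factor is determined before the call. Thus
$$
\mathbb E(F_k-F_{k-1})\le\mathbb E\big[k\langle G_k,z_k-x^*\rangle+k\langle G_k'-G_k,z_k-z_{k-1}\rangle\big].
$$
Put $d_k=\|z_k-z_{k-1}\|\le2D$. Optimality of the projection gives
$$
k\langle G_k,z_k-x^*\rangle\le\tfrac12\beta_{k-1}\big(\|z_{k-1}-x^*\|^2-\|z_k-x^*\|^2-d_k^2\big).
$$
Since $\beta_k$ is nondecreasing, summing over $k$ yields
$$
\mathbb EF_K\le\mathbb E\Big[2D^2\beta_K+\sum_k\chi_k\Big]\le3D^2\,\mathbb E\beta_K .
$$

To bound $\beta_K$, let $b_k=\beta_k-4L$ and
$$
s_k=k\big\|(G_k'-\nabla f(y_k))-(G_k-\nabla f(x_k))\big\|.
$$
Smoothness gives $k\|\nabla f(y_k)-\nabla f(x_k)\|\le2Ld_k$, so $\chi_k\le[s_kd_k-b_{k-1}d_k^2/2]_+$. It follows that $\chi_k\le2Ds_k$ and $2b_{k-1}\chi_k\le s_k^2$. Hence
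$$
b_k^2-b_{k-1}^2=\frac{2b_{k-1}\chi_k}{D^2}+\frac{\chi_k^2}{D^4}\le\frac{5s_k^2}{D^2}.
$$
Errors of different calls are uncorrelated, so $\sum_k\mathbb Es_k^2\le K^2W$. Therefore $\mathbb E\beta_K\le4L+K\sqrt{5W}/D$, and
$$
\mathbb Ef(y_K)-f(x^*)\le\frac{24LD^2}{K^2}+\frac{6D\sqrt{5W}}{K}.
$$
Finally, $K\ge T/(8n)$ and $V_{2Kn}\le V_{T/4}\le2V_T$. Corollary 1 with $m=2K$ gives $W/K^2\le CV_T/T$. ∎

For $\mu>0$ we use Nesterov's method and freeze its schedule halfway, in the spirit of [15, 16]. Given $K$, let $K_0=\lceil K/2\rceil$ and $A_0=0$. Define
$$
\Gamma_k=1+\mu A_k,\qquad
b_k=\sqrt{\frac{\Gamma_{\min\{k,K_0\}-1}}{4L}},\qquad
\sqrt{A_k}=\sqrt{A_{k-1}}+b_k,\qquad a_k=A_k-A_{k-1}.
$$
Starting from $y_0=z_0=0$, iterate
$$
\begin{aligned}
x_k&=\frac{A_{k-1}\Gamma_k\,y_{k-1}+a_k\Gamma_{k-1}z_{k-1}}{A_{k-1}\Gamma_k+a_k\Gamma_{k-1}},& G_k&=\mathrm{GRAD}(x_k),\\
y_k&=x_k-\frac{a_k^2}{A_k\Gamma_k}G_k,& z_k&=\frac{\Gamma_{k-1}z_{k-1}+\mu a_kx_k-a_kG_k}{\Gamma_k}.
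\end{aligned}\tag{6}
$$

**Theorem 2.** *Let $\mu>0$ and $T\ge4n$, and run (6) for $K=\lfloor T/(2n)\rfloor$ iterations. The expected number of queries is at most $T$, and*
$$
\mathbb Ef(y_K)-f(x^*)\le CLD^2\min\left\{\frac{n^2}{T^2},\ \exp\Big(-\frac{T}{16n}\sqrt{\frac\mu L}\Big)\right\}+\frac{CV_T}{\mu T}.
$$

*Proof.* There are $K$ calls to GRAD, which gives the query bound. Since $a_k\le2b_k\sqrt{A_k}$, we have
$$
\frac{a_k^2}{A_k\Gamma_k}\le\frac{4b_k^2}{\Gamma_k}\le\frac1L,
\qquad
\frac{a_k^2}{\Gamma_k}\le\frac{4b_k^2}{\mu}\le\frac{16A_K}{\mu K^2}.\tag{7}
$$
The last step uses $b_k\le b_K$ and $\sqrt{A_K}\ge Kb_K/2$.

Condition on the history before the $k$th call. Write $h=\nabla f(x_k)$ and $v=\mathbb E\|G_k-h\|^2$, and let $w=(\Gamma_{k-1}z_{k-1}+\mu a_kx_k)/\Gamma_k$. Smoothness with (7), and expansion of the square, give
$$
\begin{aligned}
A_k\mathbb Ef(y_k)&\le A_kf(x_k)+\frac{a_k^2}{2\Gamma_k}\big(v-\|h\|^2\big),\\
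\frac{\Gamma_k}2\mathbb E\|z_k-x^*\|^2&=\frac{\Gamma_k}2\|w-x^*\|^2-a_k\langle h,w-x^*\rangle+\frac{a_k^2}{2\Gamma_k}\big(v+\|h\|^2\big).
\end{aligned}
$$
The choice of $x_k$ ensures $a_k(w-x_k)=A_{k-1}(x_k-y_{k-1})$. By strong convexity,
$$
a_k\langle h,w-x^*\rangle\ge a_k\Big(f(x_k)-f(x^*)+\frac\mu2\|x_k-x^*\|^2\Big)+A_{k-1}\big(f(x_k)-f(y_{k-1})\big).
$$
Convexity of the squared norm gives
$$
\Gamma_k\|w-x^*\|^2\le\Gamma_{k-1}\|z_{k-1}-x^*\|^2+\mu a_k\|x_k-x^*\|^2 .
$$

Set $\Phi_k=A_k(f(y_k)-f(x^*))+\frac12\Gamma_k\|z_k-x^*\|^2$. Combining these relations gives $\mathbb E\Phi_k\le\Phi_{k-1}+a_k^2v/\Gamma_k$. Take full expectations, sum over $k$, and use (7):
$$
\mathbb Ef(y_K)-f(x^*)\le\frac{D^2}{2A_K}+\frac{16W}{\mu K^2}.
$$
As $K\ge T/(4n)$, Corollary 1 bounds the last term by $CV_T/(\mu T)$.

For the first term, $b_k\ge1/(2\sqrt L)$ gives $A_K\ge K^2/(4L)$. Next put $\gamma=\frac12\sqrt{\mu/L}\le\frac12$. For $k\le K_0$ we have $b_k\ge\gamma\sqrt{A_{k-1}}$, so
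$$
4LA_K\ge(1+\gamma)^{K-2}\ge\tfrac49e^{\gamma K/2}.
$$
These two bounds on $A_K$ finish the proof. ∎

**Remark 1.**

1. *Inputs.* Method (5) uses $L,D,\sigma$, and method (6) uses $L,\mu,\sigma,T$. Neither uses $S$.

2. *A hard budget.* Let $T\ge8n$, run either method with parameter $T/2$, and return $0$ if more than $T$ queries would be needed. Step 1 of GRAD uses at most $T/4$ queries in total, and EST takes at most $T/4$ steps. The number $c_t$ of distinct entries read in a step satisfies $c_t\le n$ and $\mathbb E_tc_t\le1$, so $\mathbb E_te^{c_t/n}\le e^{(e-1)/n}$. By Markov's inequality, the run is aborted with probability at most $e^{-T/(4n)}$. This adds at most $LD^2e^{-T/(4n)}$ to the error, so both theorems persist with different constants.

3. *Known covariance.* If a bound $\Sigma(y)\preceq\Sigma$ with $\Sigma\succ0$ is known, fix $H_t=\Sigma^{1/2}/\phi(\Sigma)$. Lemma 1 then gives $\mathbb E\|\hat u_t\|^2\le160\,\phi(\Sigma)^2$ inside GRAD. Both theorems hold with $\phi(\Sigma)^2$ in place of $V_T$.

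4. *Arithmetic.* EST stores dense matrices and costs $O(n^2)$ operations per step on average. As in [17], one can build $H_t$ from a stored copy $\bar M$ that is refreshed only when $\det M_t>2\det\bar M$. Then $\bar M\preceq M_{t-1}\preceq2\bar M$, so (3) loses only a factor $\sqrt2$. Since $M_N\preceq(N+1)M_0$, there are at most $n\log_2(N+1)$ refreshes in $N$ steps. A refresh costs $O(n^3)$, a rank-one update costs $O(n^2)$, and READ costs $O(n)$ in expectation. The expected total is $O(nT+n^4\log T)$, compared with $O(nT)$ for SARCD.

## 4 Online Descent with Spectral Sampling

In online learning we pass the gradients directly to EST.

> **Algorithm 4.** Start from $y_1=0$. In round $t$, play $y_t$, obtain $\hat g_t$ by passing $g_t$ to EST, and set $y_{t+1}=\Pi(y_t-\eta_t\hat g_t)$.

Every round makes at most one query in expectation. To bound the regret in terms of the realized gradients, we need a martingale inequality of the type in [18]. We include a short proof.

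**Lemma 2.** *Let $Z_1,\dots,Z_N\succeq0$ be integrable random matrices of any fixed size, and let $\bar Z_t=\mathbb E_tZ_t$. Then $\mathbb E\phi(\sum_tZ_t)\le\sqrt2\,\mathbb E\phi(\sum_t\bar Z_t)$.*

*Proof.* For $\epsilon>0$, the matrix $Y_t=(\epsilon I+\sum_{s\le t}\bar Z_s)^{1/2}$ is determined by $\mathcal H_t$. By (F3) and (F4),
$$
\phi\Big(\sum_tZ_t\Big)^2\le\operatorname{tr}(Y_N)\sum_t\operatorname{tr}(Y_t^{-1}Z_t).
$$
By (F1), $\mathbb E_t\operatorname{tr}(Y_t^{-1}Z_t)=\operatorname{tr}(Y_t^{-1}\bar Z_t)\le2(\operatorname{tr}Y_t-\operatorname{tr}Y_{t-1})$. Cauchy–Schwarz now gives $(\mathbb E\phi(\sum_tZ_t))^2\le2(\mathbb E\operatorname{tr}Y_N)^2$. Let $\epsilon\to0$. ∎

**Proposition 2.** *For EST, with $\nu=\mathbb E\phi(\sum_{t\le N}u_tu_t^\top)$,*
$$
\mathbb E\Big(\sum_{t=1}^N\|\hat u_t\|^2\Big)^{1/2}\le43\sqrt{N\,V_N(\nu/\sqrt N,R)} .
$$

*Proof.* Call the left side $Q$. The scalar case of Lemma 2 gives $Q\le\sqrt2\,\mathbb E(\sum_t\mathbb E_t\|\hat u_t\|^2)^{1/2}$. The first alternative in (3), together with (F3), yields $Q^2\le320\,n\min\{NR^2,\nu^2\}$.

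The second alternative, Cauchy–Schwarz and (4) yield
$$
Q^2\le320\,\mathbb E\tau_N\cdot\mathbb E\sum_tq_t\le640\sqrt2\;\mathbb E\tau_N\cdot\mathbb E(\tau_N-\tau_0).
$$
By (F2) and Lemma 2 with $Z_t=M_t-M_{t-1}$, we have $\mathbb E(\tau_N-\tau_0)\le\sqrt2\,\nu$. Hence $Q^2\le1280\sqrt2\,(\nu^2+n^{3/2}R\nu)$. Since $1280\sqrt2<43^2$, the two bounds give the claim. ∎

**Theorem 3.** *Run Algorithm 4 with $\eta_t=\sqrt2D\,(\sum_{s\le t}\|\hat g_s\|^2)^{-1/2}$, making no move while the sum is zero. Let $\nu$ be the expected nuclear norm of the matrix $[g_1,\dots,g_T]$. For every $x\in X$,*
$$
\operatorname{Reg}_T(x)\le122\,D\sqrt{\nu^2+\min\{nR^2T,\ n\nu^2,\ n^{3/2}R\nu\}}
=122\,D\sqrt{T\,V_T(\nu/\sqrt T,R)} .
$$

*Proof.* Convexity and unbiasedness give $\operatorname{Reg}_T(x)\le\mathbb E\sum_t\langle\hat g_t,y_t-x\rangle$. Rounds before the first nonzero estimate contribute nothing. In the other rounds, nonexpansiveness of $\Pi$ gives
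$$
\langle\hat g_t,y_t-x\rangle\le\frac{\|y_t-x\|^2-\|y_{t+1}-x\|^2}{2\eta_t}+\frac{\eta_t}2\|\hat g_t\|^2.\tag{8}
$$
The step sizes are nonincreasing, so the first terms sum to at most $2D^2/\eta_T$. Bounding the second terms by the scalar case of (F1), the total is at most $2\sqrt2D(\sum_t\|\hat g_t\|^2)^{1/2}$. The nuclear norm of $[g_1,\dots,g_T]$ equals $\phi(\sum_tg_tg_t^\top)$, so Proposition 2 applies. ∎

For instance, if the gradients lie in an unknown subspace of dimension $k$, then $\nu\le R\sqrt{kT}$. The regret is then $O\big(DR(\sqrt{kT}+n^{3/4}(kT)^{1/4})\big)$.

For $\mu>0$ we use the step sizes of Hazan et al. [19].

**Theorem 4.** *Let $\mu>0$ and $\eta_t=1/(\mu t)$. Put $S=\max_{t\le T}\phi\big(\frac1t\sum_{s\le t}\mathbb E g_sg_s^\top\big)$, so that $S\le\sqrt nR$. For every $x\in X$,*
$$
\operatorname{Reg}_T(x)\le\frac{640}{\mu}\Big(S^2(1+\ln T)+nR^2\big(3+\ln\min\{T,n^2\}\big)\Big).
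$$

*Proof.* Strong convexity subtracts $\frac\mu2\|y_t-x\|^2$ from each term of (8). The distance terms then telescope, and
$$
\operatorname{Reg}_T(x)\le\frac1{2\mu}\sum_{t=1}^T\frac{\mathbb E\|\hat g_t\|^2}t .
$$
Write $V_t=V_t(S,R)$. Proposition 1 bounds the sum of the first $t$ numerators by $640\,tV_t$. Summation by parts and $V_T\le V_1$ give
$$
\operatorname{Reg}_T(x)\le\frac{320}\mu\Big(V_T+\sum_{t<T}\frac{V_t}{t+1}\Big)\le\frac{640}\mu\sum_{t\le T}\frac{V_t}t .
$$
Now use $V_t\le S^2+nR^2\min\{1,n/\sqrt t\}$ and $\sum_{t>n^2}nt^{-3/2}\le2$. ∎

## 5 Lower Bounds

In this section an algorithm may be randomized and adaptive, may revisit samples, and may know all the parameters of the class. It learns about the samples only through queries. We first bound the error of estimating a mean from entries of samples, beginning with an application of Assouad's method (compare [5]).

**Lemma 3.** *Let $\Sigma\succeq0$ have positive eigenvalues $\lambda_1,\dots,\lambda_k$ with orthonormal eigenvectors $w_j$. Put $s=\phi(\Sigma)$ and $\pi_j=\sqrt{\lambda_j}/s$. For $0<r\le s/(2\sqrt T)$ and $v$ uniform on $\{\pm1\}^k$, let $\theta_v=r\sum_jv_j\sqrt{\pi_j}\,w_j$. Suppose that, for each $v$, an algorithm reads at most $T$ entries in expectation from independent $N(\theta_v,\Sigma)$ samples. Then its guess $\hat v$ satisfies*
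$$
\sum_j\pi_j\Pr(\hat v_j\ne v_j)\ge\tfrac14 .
$$

*Proof.* Write a sample as $\sum_j\sqrt{\lambda_j}\,z_jw_j$, where $z\sim N(m_v,I_k)$ and $m_{v,j}=rv_j/(s\sqrt{\pi_j})$. Each entry is a known linear functional of $z$. Orthogonalize it against the functionals already read on that sample. The query is then either redundant or equivalent to observing $\langle a,z\rangle$, where $a$ is a unit vector determined by the past. In the latter case the conditional law of the observation is $N(\langle a,m_v\rangle,1)$.

Let $N_j$ be the sum of $a_j^2$ over the non-redundant queries, so that $\sum_j\mathbb E_vN_j\le T$. Let $\mathbb P_v$ be the law of the transcript, and let $v^j$ be $v$ with its $j$th sign flipped. The chain rule gives
$$
\sum_j\pi_j\,\mathrm{KL}(\mathbb P_v\|\mathbb P_{v^j})=\frac{2r^2}{s^2}\sum_j\mathbb E_vN_j\le\frac12 .
$$
By the inequalities of Pinsker and Jensen, $\sum_j\pi_j\mathrm{TV}(\mathbb P_v,\mathbb P_{v^j})\le\frac12$. Finally, $\Pr(\hat v_j\ne v_j)$ is at least the average over $v$ of $\frac12(1-\mathrm{TV}(\mathbb P_v,\mathbb P_{v^j}))$. ∎

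The next lemma includes the cost of not knowing the covariance.

**Lemma 4.** *Let $T\ge n$ and $0<S\le\sqrt n\,\sigma$. There is a finite family of laws of $\xi\in\mathbb R^n$ with the following properties.*

1. *Each satisfies $\|\xi\|\le\sigma/2$ and $\phi(\mathbb E\xi\xi^\top)\le S$.*
2. *The means $\theta$ have a common norm $r\ge c\sqrt{V_T/T}$.*
3. *Any estimator that reads at most $T$ entries in expectation under each law has $\mathbb E\|\hat\theta-\theta\|^2\ge r^2/4$ under one of them.*

*Proof.* Put $\rho=n/(64T)$.

**Case 1: $S\ge n\sigma\sqrt\rho$.** Here $V_T\le9S^2$. Let $k=\lceil S^2/\sigma^2\rceil\le n$. Take $Z$ from Lemma 3, with $\Sigma$ the projector onto the first $k$ coordinates, $w_j=e_j$, and mean of norm $k/(2\sqrt T)$. Thus $\mathbb EZ_j=v_j\delta$ with $\delta=\sqrt{k/(4T)}\le\frac12$.

Set $a=S/(2k)$, and let $\xi_j=a\operatorname{sign}Z_j$ for $j\le k$ and $\xi_j=0$ otherwise. Then $\|\xi\|=a\sqrt k\le\sigma/2$, and $\phi(\mathbb E\xi\xi^\top)\le ka\le S$ by (F3). The mean has entries $\theta_j=a\gamma v_j$, where $\gamma=\Pr(|N(0,1)|\le\delta)\ge\delta/2$. Hence $r\ge S/(8\sqrt T)$.

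An entry of $\xi$ can be computed from the same entry of $Z$. Lemma 3, applied to the signs of $\hat\theta$, therefore gives property 3.

**Case 2: $S<n\sigma\sqrt\rho$.** Let $\omega=\min\{\sigma^2,S^2,S\sigma\sqrt\rho\}$. Then $S^2\le n\omega$, so $V_T\le9n\omega$. Set
$$
k=\Big\lceil\min\Big\{\frac1{4\rho},\frac S{\sigma\sqrt\rho}\Big\}\Big\rceil,\qquad a=\min\Big\{\frac\sigma2,\frac S{k\sqrt\rho}\Big\}.
$$
Then $k\le n$ and $k\rho\le\frac12$.

Choose $k$ disjoint blocks of $b=\lfloor n/k\rfloor\ge n/(2k)$ coordinates. In block $j$, choose a coordinate $i_j$ and a sign $v_j$, all uniformly and independently. Each sample receives label $j$ with probability $\rho$, for $j=1,\dots,k$, and then equals $av_je_{i_j}$. Otherwise it receives label $0$ and equals zero.

Property 1 holds because $\phi(\mathbb E\xi\xi^\top)=ka\sqrt\rho$. For property 2, use the definition of $k$ and the bound $k\le2\max\{1,S/(\sigma\sqrt\rho)\}$ to get
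$$
r^2=ka^2\rho^2=\rho\min\Big\{\frac{k\rho\sigma^2}4,\frac{S^2}k\Big\}\ge\frac{\rho\,\omega}{16}\ge\frac{cV_T}T .
$$

Say that block $j$ is *hit* if some query in it returns a nonzero value. Consider a modified run in which every answer in block $j$ is replaced by zero. This run is determined by the algorithm's coins, the parameters of the other blocks, and the labels with $j$ and $0$ merged. Given these data, $i_j$ is uniform. Independently of $i_j$, each sample has label $j$ with probability at most $\rho/(1-k\rho)\le2\rho$. So each query in block $j$ of the modified run addresses a nonzero entry with probability at most $2\rho/b$.

The true and modified runs agree until the first hit of block $j$. Let $N_j$ be the number of queries in block $j$ in the true run, and put $m=4T/k$. Then
$$
\Pr(\text{block }j\text{ is hit})\le\frac{2\rho m}b+\Pr(N_j>m)\le\frac14+\frac{\mathbb EN_j}m .
$$
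Summing over $j$, at most $k/2$ blocks are hit in expectation.

If block $j$ is not hit, flipping $v_j$ leaves the transcript unchanged. On that event the squared error in coordinate $i_j$, averaged over $v_j$, is at least $(a\rho)^2$. The average risk is therefore at least $k(a\rho)^2/2=r^2/2$. ∎

Define
$$
\mathcal E(V)=\begin{cases}\min\{LD^2,\ D\sqrt{V/T}\},&\mu=0,\\ \min\{\mu D^2,\ V/(\mu T)\},&\mu>0.\end{cases}
$$

**Theorem 5.** *Let $T\ge n$ and $0<S\le\sqrt n\,\sigma$. Consider algorithms that make at most $T$ queries in expectation on every instance.*

*(a) Every stochastic optimization algorithm has expected error at least $c\,\mathcal E(V_T(S,\sigma))$ on some problem that satisfies the assumptions of Section 2.1 and (2).*

*(b) Every online algorithm has $\operatorname{Reg}_T(x)\ge cD\sqrt{TV_T(S,\sigma)}$ for some $x\in X$ and some i.i.d. linear losses with $\|g_t\|\le\sigma$ and $\nu\le S\sqrt T$.*

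*Proof.* (a) Use the family of Lemma 4 and the loss
$$
l(y,\xi)=\tfrac\lambda2\|y\|^2-\langle\xi,y\rangle .
$$
A query is equivalent to reading one entry of $\xi$. The noise is bounded by $\sigma$ and satisfies (2). Moreover $x^*=\theta/\lambda$, and
$$
f(y)-f(x^*)=\frac{\|\lambda y-\theta\|^2}{2\lambda}.\tag{9}
$$
So some instance has expected error at least $r^2/(8\lambda)$.

Multiplying $\xi$ by a constant in $(0,1]$ lowers $r$ and preserves properties 1 and 3. If $\mu=0$, lower $r$ to $\min\{r,LD\}$ and take $\lambda=r/D$. If $\mu>0$, lower it to $\min\{r,\mu D\}$ and take $\lambda=\mu$. In both cases the assumptions hold and the bound follows.

(b) Let $f_t(y)=-\langle\xi_t,y\rangle$, with $\xi_t$ drawn from the family of Lemma 4. Concavity of $\phi$ gives $\nu\le S\sqrt T$. For $x=D\theta/r$ and $\bar y=\frac1T\sum_ty_t\in X$,
$$
\operatorname{Reg}_T(x)=T\big(Dr-\mathbb E\langle\theta,\bar y\rangle\big)\ge\frac{TD}{2r}\,\mathbb E\Big\|\frac rD\bar y-\theta\Big\|^2 .
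$$
For some law in the family, this is at least $TDr/8$. ∎

The last result concerns each covariance separately. It also shows that reading several entries of some samples is essential.

**Theorem 6.** *Fix a nonzero $\Sigma\succeq0$ and put $\sigma^2=4\ln(12T)\operatorname{tr}\Sigma$. Let the gradient noise be $\zeta\mathbf 1\{\|\zeta\|\le\sigma\}$ with $\zeta\sim N(0,\Sigma)$. It has mean zero and satisfies (2) with $S=\phi(\Sigma)$.*

*Every algorithm that makes at most $T$ queries on every run, even one that knows $\Sigma$, has expected error at least $c\,\mathcal E(\phi(\Sigma)^2)$ on some problem of Section 2.1 with this noise. If it makes at most one query per sample, the bound increases to $c\,\mathcal E\big((\sum_i\sqrt{\Sigma_{ii}})^2\big)$.*

*Proof.* Jensen's inequality gives $\mathbb E\exp(\|\zeta\|^2/(4\operatorname{tr}\Sigma))\le\sqrt2$, so $\Pr(\|\zeta\|>\sigma)\le1/(8T)$. At most $T$ samples are touched. The runs with truncated and untruncated noise can therefore be coupled to agree with probability at least $7/8$. Hence Lemma 3 holds for truncated noise with $\frac18$ in place of $\frac14$.

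Taking $\hat v_j=\operatorname{sign}\langle\hat\theta,w_j\rangle$ gives $\mathbb E\|\hat\theta-\theta_v\|^2\ge r^2/8$ for some $v$. This holds for every $r\le\phi(\Sigma)/(2\sqrt T)$. The first claim follows from (9), with $r$ capped and $\lambda$ chosen as in Theorem 5.

With one query per sample, the Gaussian transcript has the same law under $\Sigma$ as under its diagonal part, for every mean. Apply Lemma 3 to the diagonal part, and then use the same coupling. ∎

For $\Sigma=\mathbf 1\mathbf 1^\top/n$, we have $\phi(\Sigma)^2=1$ and $(\sum_i\sqrt{\Sigma_{ii}})^2=n$. With the noise of Theorem 6, $V_T\to1$. Thus, for large $T$, Theorems 1 and 2 improve the worst-case error by factors of order $\sqrt n$ and $n$ over every method that reads one coordinate per sample. This includes SARCD under any adaptive sampling rule.

## 6 Conclusion

We have determined the minimax statistical error of optimization from stochastic partial derivatives, up to absolute constants, in terms of $n$, $T$, the noise bound and the trace of the square root of the covariance. The same estimator strengthens all four bounds of [1], and for large $T$ their leading terms no longer depend explicitly on the dimension.

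Our gains are in the number of partial derivatives. The constants are not optimized, and the estimator needs dense matrices. We do not claim optimality for the terms involving $L$ or for Theorem 4. Reducing the memory, and combining our noise terms with the coordinate-wise smoothness bounds of [7], are left for future work.

## References

1. A. Bhandari, C. Singh. Accelerated randomized coordinate descent algorithms for stochastic optimization and online learning. arXiv:1806.01600, 2018.
2. C. D. Dang, G. Lan. Stochastic block mirror descent methods for nonsmooth and stochastic optimization. *SIAM J. Optim.*, 2015.
3. H. Wang, A. Banerjee. Randomized block coordinate descent for online and stochastic optimization. Preprint, 2014.
4. P. Dvurechensky, A. Gasnikov, E. Gorbunov. An accelerated directional derivative method for smooth stochastic convex optimization. arXiv:1804.02394.
5. J. Acharya, C. L. Canonne, P. Mayekar, H. Tyagi. Information-constrained optimization: can adaptive processing of gradients help? arXiv:2104.00979.
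6. H. Namkoong, A. Sinha, S. Yadlowsky, J. C. Duchi. Adaptive sampling probabilities for non-smooth optimization. *ICML*, 2017.
7. Z. Allen-Zhu, Z. Qu, P. Richtárik, Y. Yuan. Even faster accelerated coordinate descent using non-uniform sampling. *ICML*, 2016.
8. P. Yue, L. Yang, C. Fang, Z. Lin. Zeroth-order optimization with weak dimension dependency. *COLT*, 2023.
9. J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.
10. D. Schaden, E. Ullmann. On multilevel best linear unbiased estimators. *SIAM/ASA J. Uncertain. Quantif.*, 2020.
11. G. W. Wasilkowski, H. Woźniakowski. The power of standard information for multivariate approximation in the randomized setting. *Math. Comp.*, 2007.
12. D. Krieg. Optimal Monte Carlo methods for $L^2$-approximation. arXiv:1705.04567.
13. C.-H. Rhee, P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Oper. Res.*, 2015.
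14. A. Rodomanov, A. Kavis, Y. Wu, K. Antonakopoulos, V. Cevher. Universal gradient methods for stochastic convex optimization. *ICML*, 2024.
15. N. S. Aybat, A. Fallah, M. Gürbüzbalaban, A. Ozdaglar. A universally optimal multistage accelerated stochastic gradient method. *NeurIPS*, 2019.
16. S. U. Stich. Unified optimal analysis of the (stochastic) gradient method. Preprint, 2019.
17. Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
18. M. Junge, Q. Xu. Noncommutative Burkholder/Rosenthal inequalities. *Ann. Probab.*, 2003.
19. E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. *Mach. Learn.*, 2007.
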